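\documentclass[envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\algtext*{EndWhile}
\algtext*{EndIf}
\floatname{algorithm}{Procedure}

\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathsf{C}}
\newcommand{\FR}{\mathsf{F}}
\newcommand{\NR}{\mathsf{S}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\DG}{\mathsf{DG}}
\newcommand{\DGD}{\mathsf{DG\_D}}
\newcommand{\FPNP}{\mathrm{FP}^{\mathrm{NP}}}
\newcommand{\Best}{\mathsf{Best}}
\newcommand{\miss}{\operatorname{miss}}

\begin{document}

\title{On the Complexity of Finding a Solution in a Game of Attribute Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The decomposition games of Liu and Wei treat the requirements of a software system as players and read an architecture off a stable partition of these players. A solution always exists. Liu and Wei showed that deciding whether some solution reaches a given utility is NP-hard, and that a relaxed, $k$-cohesive solution for $n$ requirements can be found in $O(n^k)$ steps. This leaves a basic question open: {\em How hard is it to find just one solution?} We prove that this problem is $\FPNP$-complete for every rational choice of the constants of the model. For every fixed $k\geq 4$, given the relevance indices and assuming polynomially many design constraints, we find a $k$-cohesive solution in $O(n^{k-0.0017\lfloor (k-1)/3\rfloor})$ arithmetic steps; this uses the recent subcubic algorithm for Exact Triangle. Finally, we show that finding any $k$-cohesive solution is W[1]-hard, and that the Exponential Time Hypothesis rules out an exponent $o(k)$, even for one fixed $6\times 6$ tradeoff matrix.
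\end{abstract}

\section{Introduction}
A stable outcome of a game helps a designer only if it can be computed. When stable outcomes are guaranteed to exist, hardness proofs usually concern outcomes with some extra property, and say nothing about the task of finding one. Maximum cliques are hard to find, for instance, while maximal cliques are easy. We study this task for the {\em decomposition games} of Liu and Wei \cite{LW15}.

These games formalise the central step of attribute driven design \cite{BKB02}, in which the requirements of a system are divided among its components. The utility of a coalition of requirements reflects how its members support or hinder each other. A {\em solution} is a partition in which every coalition loses by shedding members and no two coalitions both gain by merging. An architect needs one such partition, so we ask: {\em What does it cost to find a solution, if any solution will do?} We start from the two complexity theorems of \cite{LW15}.

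\paragraph{(1). Exact solutions}: Theorem 13 of \cite{LW15} states that, under a restriction $\lambda<-\gamma$ on the constants of the model, it is NP-hard to decide whether some solution has a coalition whose utility reaches a given threshold. This is a statement about the best solutions. It does not exclude a polynomial-time algorithm that returns some other solution, which is all that the design process asks for.

\paragraph{(2). Relaxed solutions}: In a {\em $k$-cohesive} solution a coalition is compared only with its subsets of size at most $k$. Theorem 16 of \cite{LW15} finds such a solution for $n$ requirements in time $O(n^k)$ by inspecting all these subsets. It leaves open whether exhaustive search can be beaten, and whether the exponent needs to depend on $k$ at all.

\paragraph*{\bf Our contribution.}
We strengthen both theorems. Our results hold for every fixed rational choice of the constants of the model.
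\begin{itemize}
\item Finding {\em any} solution is $\FPNP$-complete (Thm.~\ref{thm:complete}). It is thus as hard as finding an optimal travelling salesman tour. The proof builds games in which the two stability conditions force every solution to contain a global optimum.
\item For every fixed $k\geq4$, a $k$-cohesive solution can be found deterministically in $O(n^{k-0.0017\lfloor (k-1)/3\rfloor})$ arithmetic steps (Thm.~\ref{thm:algo}). Here the relevance indices are given and the number of design constraints is polynomial in $n$. The saving in the exponent comes from the Exact Triangle algorithm of Alman and Vassilevska Williams \cite{AV26}. To use it, we reduce the construction of a whole solution to $O(n)$ searches, and we handle the non-additive utility of the game within each search.
\item Finding any $k$-cohesive solution is at least as hard as finding a clique of size $k-3$, even for one fixed $6\times6$ tradeoff matrix (Thm.~\ref{thm:clique}). So the problem is W[1]-hard, and under the Exponential Time Hypothesis (ETH) the exponent cannot be $o(k)$. The same construction shows that the threshold problem is NP-complete without the restriction $\lambda<-\gamma$ (Cor.~\ref{cor:threshold}).
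\end{itemize}

\paragraph*{\bf Paper organisation.}
Section~\ref{sec:game} recalls the model. Section~\ref{sec:blueprint} gives a method for building games with prescribed utilities. Section~\ref{sec:exact} treats exact solutions, and Section~\ref{sec:relaxed} treats $k$-cohesive ones. Section~\ref{sec:related} discusses related work and Section~\ref{sec:conclusion} lists open problems.

\section{Decomposition Games}\label{sec:game}
The definitions in this section are those of \cite{LW15}.

\subsection{Requirements and Relevance}
\begin{definition}[Attribute primitive]
An {\em attribute primitive} is a tuple $\A=(\FR,\NR,\C,\prec,\approx,\hookrightarrow)$. The disjoint finite sets $\FR$ and $\NR$ consist of {\em functional requirements} and {\em scenarios}, and $\R=\FR\cup\NR$ is the set of {\em requirements}. The members of $\C\subseteq2^{\R}$ are {\em design constraints}. Further, $\prec$ is a partial order on $\FR$, $\approx$ is an equivalence relation on $\NR$ whose classes are called {\em general scenarios}, and ${\hookrightarrow}\subseteq\NR\times\FR$.
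\end{definition}
Let $c(r)$ be the set of constraints containing $r$. For $r\in\FR$ and $s\in\NR$ put $f(r)=\{r'\mid r\preceq r'\}$, $d(s)=\{r'\mid s\hookrightarrow r'\}$ and $d^{-1}(r)=\{s'\mid s'\hookrightarrow r\}$. Write $J(X,Y)=|X\cap Y|/|X\cup Y|$, with $J(\varnothing,\varnothing)=0$. Throughout, we fix rational constants $\alpha,\beta,\gamma>0$ with $\alpha+\beta+\gamma=1$, and a rational $\lambda<0$.

\begin{definition}[Relevance]
For distinct requirements $r,s$ consider the number
\[
\gamma J(c(r),c(s))+\begin{cases}
\alpha J(d^{-1}(r),d^{-1}(s))+\beta J(f(r),f(s)) & \text{if } r,s\in\FR,\\
\beta J(d(r),d(s)) & \text{if } r,s\in\NR,\\
\beta J(f(r),d(s)) & \text{if } r\in\FR,\ s\in\NR.
\end{cases}
\]
The pair is {\em relevant} if this number is positive or $r\approx s$. The {\em relevance index} $\sigma(r,s)=\sigma(s,r)$ equals this number for a relevant pair, and $\lambda$ otherwise.
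\end{definition}

\subsection{Utility and Solution Concept}
A primitive comes with a {\em tradeoff matrix} $T$, indexed by the general scenarios, with entries in $\{-1,0,1\}$ and zero diagonal. For scenarios $r,s$ we write $T(r,s)$ for the entry of their classes. For a {\em coalition} $D\subseteq\R$ let
\[
\rho(r,D)=\sum_{s\in D\setminus\{r\}}\sigma(r,s),\qquad
t^{\pm}(r,D)=|\{s\in D\cap\NR\mid T(r,s)=\pm1\}|.
\]
Collecting the pairwise interactions of \cite{LW15} by their first member, the {\em utility} of $D$ is
\begin{equation}\label{eq:utility}
\nu(D)=\sum_{\substack{\{r,s\}\subseteq D,\ r\neq s\\ \{r,s\}\cap\FR\neq\varnothing}}\sigma(r,s)
+\sum_{r\in D\cap\NR}\Big(t^+(r,D)\,\rho(r,D)-t^-(r,D)\,|\rho(r,D)|\Big).
\end{equation}
Singletons have utility $0$. The {\em decomposition game} of $\A$ is $G_\A=(\R,\nu)$, and a {\em decomposition} is a partition of $\R$ into non-empty coalitions.

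\begin{definition}[Solution]
A coalition $D$ is {\em cohesive} if $\nu(X)<\nu(D)$ for all non-empty $X\subsetneq D$. It is {\em $k$-cohesive} if this holds whenever $|X|\leq k$. A decomposition is {\em expansion-free} if $\nu(D\cup D')\leq\max\{\nu(D),\nu(D')\}$ for any two of its coalitions. An expansion-free decomposition is a {\em solution} if its coalitions are cohesive, and a {\em $k$-cohesive solution} if they are $k$-cohesive.
\end{definition}

\paragraph*{\textit{Remark.}}
We take $X$ non-empty because otherwise no singleton would be cohesive. The definition of expansion-freedom in \cite{LW15} is printed with a strict inequality, while the algorithm there and its proof use the weak one. We follow the algorithm: with a strict inequality, two scenarios with zero tradeoffs would admit no solution.

\medskip
The problem $\DG$ asks for a solution of $G_\A$. The problem $\DGD$ asks whether some solution has a coalition of utility at least a given $\theta>0$. The input lists $\A$ and $T$ explicitly; its length is $\|\A\|$, and $n=|\R|$.

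\begin{proposition}[{\cite[Thm.~11]{LW15}}]\label{prp:greedy}
Repeatedly remove, among the non-empty coalitions of maximum utility in the remaining requirements, one of least size. The removed coalitions form a solution.
\end{proposition}
\begin{proof}
Least size gives cohesion. If $D$ is removed before $D'$, then $D\cup D'$ was a candidate when $D$ was chosen, so $\nu(D\cup D')\leq\nu(D)$.\qed
\end{proof}

\section{Building Games from Blueprints}\label{sec:blueprint}
Relevance indices cannot be chosen freely: they are ratios of set sizes, and a constraint cannot be listed twice. This section deals with these restrictions once, for both hardness proofs.

\begin{definition}[Blueprint]
A {\em blueprint} consists of a set $P$ of $p\geq2$ players, a matrix $T\in\{-1,0,1\}^{P\times P}$ with zero diagonal, a positive integer {\em overlap} $m(u,v)=m(v,u)$ for each pair $u\neq v$, and a positive integer {\em degree} $\deg u$ for each player. The largest overlap $m_{\max}$ and the extreme degrees $d_{\min},d_{\max}$ must satisfy
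\begin{equation}\label{eq:admissible}
p^4\,m_{\max}\,d_{\max}\leq d_{\min}^2.
\end{equation}
With $\tau(r,D)=\sum_{s\in D}T(r,s)$, the {\em game of the blueprint} is given by
\begin{equation}\label{eq:blueprint}
\sigma(u,v)=\frac{\gamma\,m(u,v)}{\deg u+\deg v-m(u,v)},\qquad
\nu(D)=\sum_{r\in D}\tau(r,D)\,\rho(r,D).
\end{equation}
We call $\tau(r,D)\rho(r,D)$ the {\em contribution} of $r$.
\end{definition}

\begin{lemma}[Realisation]\label{lem:realise}
From a blueprint one can build, in time polynomial in $p$ and $d_{\max}$, a primitive with $\R=\NR=P\cup Z$ and $|Z|=O(\log(p\,d_{\max}))$ such that:
\begin{enumerate}
\item all pairs are relevant, and $\nu$ agrees with \eqref{eq:blueprint} on subsets of $P$;
\item every coalition that meets $Z$ has utility at most $0$;
\item the solutions, and for each $k\geq1$ the $k$-cohesive solutions, are those of the game of the blueprint with the singletons of $Z$ added.
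\end{enumerate}
Its general scenarios are $Z$ and the classes of players having identical rows and identical columns in $T$.
\end{lemma}
\begin{proof}
By \eqref{eq:admissible} we have $d_{\min}\geq p^4m_{\max}$. So there is a list $B_1,\dots,B_M$ with $m(u,v)$ copies of each pair $\{u,v\}$, padded with singletons so that each $u$ occurs exactly $\deg u$ times. Here $M\leq p\,d_{\max}$. Take a set $Z$ of $\lceil\log_2M\rceil+1$ new scenarios, called {\em tags}, and distinct subsets $Z_1,\dots,Z_M$ of $Z$ that all contain one fixed tag. The constraints are
\[
B_i\cup Z_i\quad\text{and}\quad B_i\cup(Z\setminus Z_i)\qquad(1\leq i\leq M).
\]
These $2M$ sets are distinct. Extend $T$ by $T(z,u)=-1$ and $T(u,z)=T(z,z')=0$ for $u\in P$ and $z,z'\in Z$. As $\FR=\varnothing$, only constraints enter the value of the index of a relevant pair.

For distinct $u,v\in P$ and $z\in Z$ we have $|c(u)|=2\deg u$, $|c(u)\cap c(v)|=2m(u,v)$, $|c(z)|=M$ and $|c(z)\cap c(u)|=\deg u$. Hence $\sigma(u,v)$ is as in \eqref{eq:blueprint}, and
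\[
\eta_u:=\sigma(z,u)=\frac{\gamma\deg u}{M+\deg u}\geq\frac{\gamma\,d_{\min}}{(p+1)d_{\max}}.
\]
Two tags are relevant because they lie in one general scenario. So all indices are non-negative and \eqref{eq:utility} reduces to the sum in \eqref{eq:blueprint}. This proves 1.

For $X\subseteq P$ and any $u\in P$, condition \eqref{eq:admissible} gives
\[
\nu(X)\leq p(p-1)^2\,\frac{\gamma\,m_{\max}}{d_{\min}}<\frac{\gamma\,d_{\min}}{(p+1)d_{\max}}\leq\eta_u .
\]
Suppose $D$ consists of $X\neq\varnothing$ and $t\geq1$ tags, and put $\eta=\sum_{u\in X}\eta_u$. The members of $X$ contribute at most $\nu(X)+t(|X|-1)\eta$, and the tags contribute at most $-t|X|\eta$. Thus $\nu(D)\leq\nu(X)-t\eta<0$. A set of tags alone has utility $0$. This proves 2.

By 2, a coalition with a tag and a further member is not $1$-cohesive. Also, no merge with a singleton tag violates expansion-freedom. This proves 3.\qed
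\end{proof}

The next lemma keeps a chosen set of players together in every solution.

\begin{lemma}[Hub]\label{lem:hub}
In a blueprint, let $H\subseteq P$ contain distinct players $e,o$. Suppose that the row of $o$ in $T$ is zero, that the row of $e$ is $1$ on $H\setminus\{e\}$ and $0$ elsewhere, and that $\sigma(e,o)>2p^3\sigma(u,v)$ for every other pair $\{u,v\}$. Then every coalition containing $H$ has larger utility than every coalition not containing $H$. Moreover, every expansion-free decomposition has a coalition $D\supseteq H$, and $\nu(D\cup D')\leq\nu(D)$ for each of its other coalitions $D'$.
\end{lemma}
\begin{proof}
Let $\chi(X)=|X\cap H|-1$ if $e,o\in X$, and $\chi(X)=0$ otherwise. By \eqref{eq:blueprint}, $|\nu(X)-\chi(X)\sigma(e,o)|<\sigma(e,o)/2$. So a larger value of $\chi$ implies a larger utility, which gives the first claim.

Take an expansion-free decomposition. If $e$ and $o$ lay in different coalitions, their union would have larger $\chi$ than both. So some coalition $D$ contains $e$ and $o$. If another coalition met $H$, its union with $D$ would again have larger $\chi$ than both. So $H\subseteq D$. Finally $\nu(D')<\nu(D)$ for every other coalition $D'$, and the last claim is expansion-freedom.\qed
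\end{proof}

\section{Solving Decomposition Games}\label{sec:exact}
The class $\FPNP$ consists of the functions computable in polynomial time with an NP oracle. A search problem is {\em $\FPNP$-complete} if
\begin{itemize}
\item some function in $\FPNP$ solves it, and
\item for each function $\varphi\in\FPNP$, an input $x$ can be mapped in polynomial time to an instance such that $\varphi(x)$ is computable in polynomial time from $x$ and {\em any} solution of that instance.
\end{itemize}
Krentel \cite{Kre88} proved that the following problem is complete in this sense: given a Boolean formula, output its lexicographically largest satisfying assignment, or report that there is none.

We use a graph version. In {\em Heaviest Clique} we are given a graph $G=(V,E)$, a number $h\geq1$ such that $G$ has a clique of size $h$, and non-negative integer weights $w(v)$ in binary. The task is to find an $h$-clique of maximum total weight.

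\begin{lemma}\label{lem:heaviest}
Heaviest Clique is $\FPNP$-hard.
\end{lemma}
\begin{proof}
Given $\psi(x_1,\dots,x_j)$, convert the satisfiable formula $\neg x_0\vee\psi$ into conjunctive normal form using auxiliary variables. Add the clauses $x_i\vee\neg x_i$ for $0\leq i\leq j$, and let $h$ be the number of clauses. The vertices are the occurrences of literals. Two are adjacent if they lie in different clauses and are not complementary. The occurrence of $x_i$ in the added clause has weight $2^{j-i}$, and all other weights are $0$. The weights of the $h$-cliques are exactly the binary numbers $x_0x_1\cdots x_j$ that satisfy $\neg x_0\vee\psi$. The largest has $x_0=1$ if and only if $\psi$ is satisfiable, and it then gives the required assignment.\qed
\end{proof}

The reduction to $\DG$ uses a hub coalition that can release a clique from each of two copies of $G$. Releasing one clique earns its weight, and releasing two earns the {\em average} of their weights.

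\begin{example}[Forcing the optimum]
Suppose a clique is worth $24$ and a better one is worth $30$. If the hub has released only the first, then it is not cohesive: also releasing the second, from the other copy, raises its earnings to $27$. But the resulting decomposition is not expansion-free, since merging the first clique back raises them to $30$. So a released clique can be exchanged for any better one, however different the two are.
\end{example}

\begin{theorem}\label{thm:complete}
The problem $\DG$ is $\FPNP$-complete. Hardness holds even when all requirements are scenarios and all pairs are relevant.
\end{theorem}
\begin{proof}
The indices have a common denominator of polynomial bit length. So binary search with an NP oracle finds the maximum utility within a given set, then the least size attaining it, and then a coalition. By Prop.~\ref{prp:greedy}, a solution is computable in $\FPNP$.

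For hardness, take an instance $(G,h,w)$ of Heaviest Clique. By Lemma~\ref{lem:realise} it suffices to build a blueprint, of polynomial size and with polynomial degrees, whose solutions all reveal a heaviest clique.

\paragraph{Step 1: The target function.}
Let $A,B$ be two copies of $V$, let $a,b$ be two further players called {\em leaders}, and put $W=A\cup B\cup\{a,b\}$. For $Y\subseteq W$ let $y_r\in\{0,1\}$ indicate whether $r\in Y$, and regard $Y_A=Y\cap A$ and $Y_B=Y\cap B$ as subsets of $V$.

Let $Q$ be the product of the first $\ell$ primes, where $\ell$ is least with $Q\geq16\sum_{v}(2hw(v)+2)$. Both $\ell$ and these primes are polynomially bounded. For $X\subseteq V$ let $\miss(X)$ be the number of non-adjacent pairs in $X$, and put
\begin{gather*}
w_A(X)=\sum_{v\in X}\frac{2hw(v)+1}{Q},\qquad w_B(X)=\sum_{v\in X}\frac{2hw(v)+2}{Q},\\
\pi(X,y)=(|X|-hy)^2+\miss(X).
\end{gather*}
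Define
\[
\Psi(Y)=(2-y_b)\,w_A(Y_A)+(2-y_a)\,w_B(Y_B)-\pi(Y_A,y_a)-\pi(Y_B,y_b).
\]
The first two terms add up to a number in $[0,1/4]$. The {\em penalty} $\pi(Y_A,y_a)+\pi(Y_B,y_b)$ is a non-negative integer. We call $Y$ {\em legal} if its penalty is $0$. This means that on each side $Y$ contains either nothing, or the leader together with an $h$-clique.

Put $x_r=1-y_r$. Then $\Psi$ is a multilinear polynomial of degree at most two in the $x_r$, without the monomial $x_ax_b$. Its coefficients are multiples of $1/Q$ of polynomially bounded absolute value. By the Chinese remainder theorem, each coefficient is a polynomially bounded integer plus a sum of fractions $\mu/q$ with $0\leq\mu<q$, one for each prime $q$ dividing $Q$. Introduce a new player $o$ with $x_o=1$, write $x_u$ as $x_ux_o$, and write an integer $\mu$ as $2\mu/2$. In polynomial time we obtain
\begin{equation}\label{eq:terms}
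\Psi(Y)=\mathrm{const}+\sum_{i=1}^{I}\epsilon_i\,\frac{\mu_i}{q_i}\,x_{u_i}x_{v_i},
\end{equation}
where $\epsilon_i=\pm1$, $u_i\in W$, $v_i\in A\cup B\cup\{o\}$, and the integers $I$, $\mu_i\geq1$ and $q_i\geq2$ are polynomially bounded.

\paragraph{Step 2: The blueprint.}
Let $O$ be a set of $h$ new players that includes $o$. The hub $H$ consists of $O$ and two players $e_i^+,e_i^-$ for each $0\leq i\leq I$. Put $P=H\cup W$. The non-zero entries of $T$ are:
\begin{itemize}
\item $T(e_i^\pm,u_i)=\pm\epsilon_i$ for $1\leq i\leq I$;
\item $T(e_0^\pm,r)=\pm1$ for all $r\in H\setminus\{e_0^\pm\}$;
\item $T(a,r)=1$ for $r\in A$, and $T(a,r)=-1$ for $r\in B\cup\{b\}\cup O$;
\item $T(b,r)=1$ for $r\in B$, and $T(b,r)=-1$ for $r\in A\cup\{a\}\cup O$.
\end{itemize}
Set $\kappa=1+\max_{i\geq1}\mu_i$, $v_0=o$, $q_0=2$ and $\mu_0=4p^3\kappa$. Let $\xi=\max_{i\geq0}(q_i+\mu_i+1)$ and $L=p^4\xi^4$. Players in $W\cup O$ have degree $L^2$. For $0\leq i\leq I$ put
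\begin{gather*}
\deg e_i^+=\deg e_i^-=(q_iL+\mu_i+1)(q_iL+1)-L^2,\\
m(e_i^+,v_i)=(\mu_i+1)(q_iL+1),\qquad m(e_i^-,v_i)=q_iL+\mu_i+1.
\end{gather*}
All other overlaps are $1$. We have $d_{\min}=L^2$, $d_{\max}\leq\xi^2L^2$ and $m_{\max}\leq\xi^2L$. So \eqref{eq:admissible} holds, and all these numbers are polynomially bounded. Substituting into \eqref{eq:blueprint} gives
\begin{equation}\label{eq:pair}
\sigma(e_i^+,v_i)=\frac{\gamma}{L}\cdot\frac{\mu_i+1}{q_i},\qquad
\sigma(e_i^-,v_i)=\frac{\gamma}{L}\cdot\frac1{q_i}.
\end{equation}
Every other index is at most $\gamma/L^2$. Thus $\sigma(e_0^+,o)>2p^3\kappa\gamma/L$, while all remaining indices are at most $\kappa\gamma/L$. Hence Lemma~\ref{lem:hub} applies with $e=e_0^+$.

\paragraph{Step 3: The utility of the hub coalition.}
Let $D=P\setminus Y$ with $Y\subseteq W$, so that $x_r$ indicates whether $r\in D$. The players $e_i^+$ and $e_i^-$ have the same index to every third player except $v_i$. By \eqref{eq:pair},
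\[
\rho(e_i^+,D)-\rho(e_i^-,D)=\frac{\gamma}{L}\cdot\frac{\mu_i}{q_i}\,x_{v_i}.
\]
For $i\geq1$ we have $\tau(e_i^\pm,D)=\pm\epsilon_ix_{u_i}$, so this pair contributes exactly $\gamma/L$ times the $i$th term of \eqref{eq:terms}. For $i=0$ we have $\tau(e_0^\pm,D)=\pm(|H|-1)$, so this pair contributes a constant. The rows of $A\cup B\cup O$ are zero. Therefore
\[
\frac{L}{\gamma}\,\nu(P\setminus Y)=\mathrm{const}+\Phi(Y),\qquad\Phi(Y)=\Psi(Y)+\zeta(Y),
\]
where $\zeta(Y)$ is $L/\gamma$ times the contribution of the leaders in $D$.

All indices at a leader are at most $\gamma/L^2$, so $|\zeta(Y)|\leq2p^2/L\leq1/8$. Thus $\Phi(Y)$ plus the penalty of $Y$ lies in $[-1/8,3/8]$, and {\em a smaller penalty implies a larger value of $\Phi$}.

Suppose $Y$ is legal and non-empty. If $a\in D$, then $Y$ consists of $b$ and $h$ members of $B$, so $\tau(a,D)=|V|-(|V|-h)-h=0$. The same holds with the sides exchanged. Hence $\zeta(Y)=0$. Also $\tau(a,P)=\tau(b,P)=-h-1$, so $\zeta(\varnothing)<0$.

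Write a legal set as a pair of $h$-cliques, with a dash for an empty side. We have shown that
\begin{equation}\label{eq:legal}
\begin{aligned}
\Phi(-,-)&<0, & \Phi(X,X')&=w_A(X)+w_B(X'),\\
\Phi(X,-)&=2w_A(X),\qquad & \Phi(-,X')&=2w_B(X').
\end{aligned}
\end{equation}

\paragraph{Step 4: The other coalitions.}
Fix a solution. By Lemma~\ref{lem:hub} it has a coalition $P\setminus Y$ with $Y\subseteq W$. All indices inside $W$ have the same value $\sigma_0>0$. Consider a subset of $W$ with $i$ members in $A$ and $j$ members in $B$. Its utility is
\begin{itemize}
\item $0$ if it has no leader, and $-2(i+j+1)\sigma_0$ if it has both;
\item $(i^2-j^2)\sigma_0$ if its only leader is $a$, and $(j^2-i^2)\sigma_0$ if its only leader is $b$.
\end{itemize}
So a cohesive subset of $W$ is a singleton, or $a$ with part of $A$, or $b$ with part of $B$. Merging a singleton of $A$ into a coalition of the second kind raises its utility to a larger, positive value. Hence, if $a\in Y$, then $\{a\}\cup Y_A$ is a coalition of the solution. If $a\notin Y$, then the members of $Y_A$ are singletons. The same holds for $b$ and $Y_B$.

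\paragraph{Step 5: The solution is optimal.}
By Lemma~\ref{lem:hub}, $\Phi(Y\setminus D')\leq\Phi(Y)$ for each coalition $D'\subseteq Y$ of the solution. By cohesion, $\Phi(Y')<\Phi(Y)$ whenever $Y\subsetneq Y'\subseteq W$.

Suppose $\pi(Y_A,y_a)>0$. If $a\in Y$, take $D'=\{a\}\cup Y_A$. Otherwise take a singleton $D'\subseteq Y_A$. In both cases $Y\setminus D'$ has a smaller penalty than $Y$, a contradiction. The other side is symmetric, so $Y$ is legal.

For an $h$-clique $X$ we have $w_A(X)=(2w(X)+1)h/Q$ and $w_B(X)=(2w(X)+2)h/Q$. Let $X^*$ be a heaviest clique. We use \eqref{eq:legal} to exclude four cases.
\begin{itemize}
\item If $Y=(-,-)$, then $\Phi(-,X^*)>\Phi(Y)$, contrary to cohesion.
\item If $Y=(X,X')$, then $w_A(X)\neq w_B(X')$ by parity. Merging back the side of smaller value raises $\Phi$, contrary to expansion-freedom.
\item If $Y=(X,-)$, then $w_B(X^*)>w_A(X)$. So $\Phi(X,X^*)>\Phi(Y)$, contrary to cohesion.
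\item If $Y=(-,X')$ and $w(X')<w(X^*)$, then $w_A(X^*)>w_B(X')$. So $\Phi(X^*,X')>\Phi(Y)$, contrary to cohesion.
\end{itemize}
Hence in every solution the coalition of $b$ consists of $b$ and a heaviest clique. Lemma~\ref{lem:heaviest} completes the proof.\qed
\end{proof}

\section{Finding $k$-Cohesive Solutions}\label{sec:relaxed}
\subsection{A Faster Algorithm}
Fix $k\geq4$, and call a coalition {\em small} if it has between $1$ and $k$ members. As in \cite{LW15}, we measure time in terms of $n$, take the relevance indices as given, and count an arithmetic operation on utilities as one step. We assume $|\C|\leq n^{O(1)}$. The degree of this polynomial does not affect our exponent, and a list of more than $n^k$ constraints could not even be read in $n^k$ steps. We use the following result as a black box.

\begin{theorem}[{\cite[Thm.~19]{AV26}}]\label{thm:triangle}
Let $\delta=0.00175$. Given a complete tripartite graph with $N$ vertices per part and integer edge weights of absolute value $N^{O(1)}$, one can decide deterministically in time $O(N^{3-\delta}\log N)$ whether some triangle has total weight zero.
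\end{theorem}

For $v\in U\subseteq\R$, let $\Best(v,U)$ return a small coalition of maximum utility among those with $v\in S\subseteq U$. Because of the tradeoffs and the absolute values in \eqref{eq:utility}, this is not simply a maximum weight clique problem.

\begin{lemma}\label{lem:best}
$\Best(v,U)$ can be computed in time $n^{k-1-\delta\lfloor(k-1)/3\rfloor}(\log n)^{O(1)}$.
\end{lemma}
\begin{proof}
We first pass to integers. Let $q=n^{O(1)}$ bound the denominators of the indices. The utility of a small coalition is an integer combination of at most $k^2/2$ indices, so two distinct such utilities differ by at least $q^{-k^2}$. Put $K=4k^3q^{k^2}$ and $\tilde\sigma=\lfloor K\sigma\rfloor$, and define $\tilde\rho,\tilde\nu$ from $\tilde\sigma$ as $\rho,\nu$ were defined from $\sigma$. For small $S$,
\[
|\tilde\nu(S)-K\nu(S)|\leq k(k-1)/2+k(k-1)^2\leq k^3.
\]
So a maximiser of $\tilde\nu$ also maximises $\nu$. All integers involved are of size $n^{O(1)}$.

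We treat each size $j\leq k$ separately. Sizes $j\leq3$ take time $O(n^2)$ by enumeration. Let $j\geq4$, and consider tuples $(v_1,\dots,v_j)$ of distinct members of $U$ with $v_1=v$. A {\em pattern} specifies which positions hold scenarios, the entry of $T$ for each ordered pair of such positions, and a sign $\epsilon_a=\pm1$ for each position $a$. A tuple {\em fits} the pattern if it has the specified types and entries, and
\begin{equation}\label{eq:signs}
\epsilon_a\sum_{b\neq a}\tilde\sigma(v_a,v_b)\geq0\qquad(1\leq a\leq j).
\end{equation}
There are constantly many patterns, and every tuple fits one. For a fitting tuple the pattern determines the numbers $t^\pm$ and resolves the absolute values in \eqref{eq:utility}. Hence $\tilde\nu=\sum_{a<b}c_{ab}\,\tilde\sigma(v_a,v_b)$ for integers $c_{ab}$ that depend only on the pattern. Fix a pattern and an integer $\theta$. We show how to decide whether a fitting tuple has $\tilde\nu\geq\theta$.

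Let $t=\lfloor(j-1)/3\rfloor$. Enumerate the at most $n^{j-1-3t}$ choices of the first $j-3t$ entries, and divide the other positions into three groups of size $t$. Form a tripartite graph whose parts are the $N=n^t$ assignments to the three groups. Each condition on membership in $U$, distinctness, types or entries of $T$ involves at most two groups. So does each summand of the $j+1$ inequalities \eqref{eq:signs} and $\tilde\nu-\theta\geq0$. Allocate each condition and each summand to one pair of groups that covers it, and delete the edges that violate a condition. Every remaining edge now carries a vector in $\mathbb Z^{j+1}$, and we seek a triangle whose three vectors have a non-negative sum in every coordinate.

We replace the inequalities by equations, following \cite{VW13}. For integers $x,y,z$ of absolute value less than $2^\ell$, put $s_i=\lfloor x/2^i\rfloor+\lfloor y/2^i\rfloor+\lfloor z/2^i\rfloor$. Then
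\[
x+y+z\geq0\iff s_i\in\{0,1\}\text{ for some }0\leq i\leq\ell.
\]
Indeed, $2^is_i\leq x+y+z$ gives one direction. For the other, note that $s_0\geq0\geq s_\ell$, and take the least $i$ with $s_i\leq1$. If $i>0$, then $2\leq s_{i-1}\leq2s_i+3$, so $s_i\geq0$.

Here $\ell=O(\log n)$. Trying every $i$ and both values of $s_i$ in every coordinate yields $O(\log^{j+1}n)$ systems of $j+1$ equations. We combine the equations of a system into one by multiplying them by successive powers of $2^{\ell+3}$ and adding. The base exceeds any possible difference between the two sides of an equation, so the sum holds only if each equation does. Subtract the right-hand side from the edges between two fixed parts, and give deleted edges a weight too large to occur in a zero triangle. All weights are $N^{O(1)}$, so Thm.~\ref{thm:triangle} applies.

Binary search on $\theta$ gives the optimum. Repeatedly halving the parts then finds an optimal tuple with $O(\log n)$ further tests. Up to polylogarithmic factors the time is $n^{j-1-3t}N^{3-\delta}=n^{j-1-\delta t}$, which is largest for $j=k$.\qed
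\end{proof}

The algorithm of \cite{LW15} repeatedly removes a globally best small coalition. Doing this with Lemma~\ref{lem:best} could take quadratically many calls of $\Best$. We need only a weaker property. Call a decomposition {\em $k$-dominant} if every small coalition $X$ meets one of its coalitions $D$ with $\nu(D)\geq\nu(X)$. Procedure~\ref{prc:chain} achieves this by following chains of improving coalitions.

\begin{algorithm}
\caption{$\mathsf{Chain}(\A,k)$}\label{prc:chain}
\begin{algorithmic}[1]
\State $U\gets\R$, $\vec D\gets[\ ]$, and start with an empty stack
\While{$U\neq\varnothing$}
  \If{the stack is empty} push $\{v\}$ for some $v\in U$ \EndIf
  \State $S\gets$ the top of the stack
  \State $S'\gets$ a coalition of largest utility among $\Best(v,U)$, $v\in S$
  \If{$\nu(S')>\nu(S)$} push $S'$
  \Else
    \State $D\gets$ an inclusion-minimal non-empty subset of $S$ with $\nu(D)\geq\nu(S)$
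    \State append $D$ to $\vec D$, and set $U\gets U\setminus D$
    \State pop $S$, and pop once more if the stack is non-empty
  \EndIf
\EndWhile
\State {\bf return} $\vec D$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:chain}
$\mathsf{Chain}(\A,k)$ returns a $k$-dominant decomposition into cohesive coalitions, using at most $3kn$ calls of $\Best$.
\end{lemma}
\begin{proof}
Let the stack be $S_1,\dots,S_t$, with $S_t$ on top. We maintain three properties:
\begin{enumerate}
\item each $S_i$ is a small subset of $U$;
\item $\nu(S_1)<\dots<\nu(S_t)$;
\item for $i<t$, every small subset of $U$ that meets $S_i$ has utility at most $\nu(S_{i+1})$.
\end{enumerate}
A push preserves them by the choice of $S'$. They imply that $S_t$ is disjoint from $S_i$ for all $i\leq t-2$, because $\nu(S_t)>\nu(S_{i+1})$. So deleting $D\subseteq S_t$ from $U$ and popping twice preserves them as well.

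By 2, only finitely many pushes occur in a row. At most $n$ iterations output a coalition, and each pops at most two entries. By 1, the stack is empty at the end. So there are at most $2n$ pushes and at most $3n$ iterations, each with at most $k$ calls.

Every output $D$ is cohesive by minimality. Given a small $X$, consider the first output $D$ that meets $X$. At that moment $X\subseteq U$ and $X$ meets $S$, so $\nu(X)\leq\nu(S')\leq\nu(S)\leq\nu(D)$.\qed
\end{proof}

\begin{theorem}\label{thm:algo}
Fix $k\geq4$. Given a primitive with $n$ requirements and $n^{O(1)}$ constraints, together with its relevance indices, a $k$-cohesive solution can be computed deterministically in $O(n^{k-0.0017\lfloor(k-1)/3\rfloor})$ steps.
\end{theorem}
\begin{proof}
Run $\mathsf{Chain}(\A,k)$. Then, as in \cite{LW15}, merge two coalitions $D,D'$ whenever $\nu(D\cup D')>\max\{\nu(D),\nu(D')\}$, until no such pair remains. The result is expansion-free. A merge preserves $k$-dominance, since it replaces two coalitions by a superset of larger utility. By $k$-dominance before the merge, every small $X\subseteq D\cup D'$ satisfies
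\[
\nu(X)\leq\max\{\nu(D),\nu(D')\}<\nu(D\cup D').
\]
So all coalitions remain $k$-cohesive.

By Lemmas~\ref{lem:best} and~\ref{lem:chain}, the first phase takes time $n^{k-\delta\lfloor(k-1)/3\rfloor}(\log n)^{O(1)}$. This is within the bound, as $\delta>0.0017$. In the second phase we store, for each coalition $D$ and each $r\in\R$, the values $\rho(r,D)$ and $t^\pm(r,D)$, and the part of $\rho(r,D)$ that comes from pairs meeting $\FR$. These values are additive over disjoint unions. So both a merge and an evaluation of $\nu(D\cup D')$ take $O(n)$ steps. Fewer than $2n$ coalitions ever appear, and each pair is tested at most once. The second phase thus takes $O(n^3)$ steps.\qed
\end{proof}

\paragraph*{\textit{Remark.}}
Only the second phase uses numbers of more than $O(\log n)$ bits. Over a common denominator they have $O(n^2\log n)$ bits, so this phase takes $O(n^5)$ operations on $O(\log n)$-bit words. For $k\geq6$ the theorem therefore needs no unit-cost assumption on utilities.

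\subsection{A Lower Bound}
The algorithm searches for best small coalitions, although a $k$-cohesive solution need not contain one. We now show that a search of this kind cannot be avoided.

\begin{theorem}\label{thm:clique}
Given a graph $G$ with $N$ vertices and $1\leq h\leq N$, one can build in polynomial time a primitive with $N+O(\log N)$ requirements and a fixed $6\times6$ tradeoff matrix, with the following property. For each $k\geq h+3$, every $k$-cohesive solution reveals whether $G$ has an $h$-clique, and exhibits one if so.

Consequently, for no computable function $\varphi$ can a $k$-cohesive solution be found in time $\varphi(k)\|\A\|^{O(1)}$ unless $\mathrm{FPT}=\mathrm{W}[1]$, or in time $\varphi(k)\|\A\|^{o(k)}$ unless ETH fails.
\end{theorem}
\begin{proof}
Let $G=(V,E)$. For $X\subseteq V$ put $\pi(X)=(|X|-h)^2+\miss(X)$, so that $\pi(X)=0$ exactly for the $h$-cliques. We define a blueprint on $P=V\cup\{a,c,e,o\}$ with hub $H=\{c,e,o\}$. Together with the tags of Lemma~\ref{lem:realise}, the tradeoff matrix is
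\[
\begin{array}{c|rrrrrr}
 & V & a & c & e & o & Z\\ \hline
V & 0 & 0 & 0 & 1 & 0 & \phantom{-}0\\
a & 1 & 0 & 0 & 0 & 0 & 0\\
c & -1 & -1 & 0 & 0 & 0 & 0\\
e & 0 & 0 & 1 & 0 & 1 & 0\\
o & 0 & 0 & 0 & 0 & 0 & 0\\
Z & -1 & -1 & -1 & -1 & -1 & 0
\end{array}
\]
For $uv\in E$ put $m(u,v)=2$. For $v\in V$ put $m(a,v)=m(c,v)=4$ and $m(o,v)=4h-3$. Put
\[
m(a,c)=\Theta:=4N^2+2N+1-2\pi(V),
\]
which is positive since $2\pi(V)\leq3N^2$. Put $m(e,o)=\Lambda:=2p^3\kappa+1$, where $\kappa$ is the largest overlap defined so far. All other overlaps are $1$, and all degrees equal $\Delta=p^4\Lambda^2$. Then \eqref{eq:admissible} holds, Lemma~\ref{lem:hub} applies, and $\Delta$ is polynomial in $N$.

Let $\nu_0$ be the integer obtained from the utility in \eqref{eq:blueprint} by replacing each $\sigma(u,v)$ with $m(u,v)$. The numbers $(2\Delta/\gamma)\sigma(u,v)$ and $m(u,v)$ differ by at most $\Lambda^2/\Delta=p^{-4}$. Hence
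\begin{equation}\label{eq:approx}
|(2\Delta/\gamma)\,\nu(D)-\nu_0(D)|<1/2\qquad(D\subseteq P),
\end{equation}
and strict inequalities between values of $\nu_0$ carry over to $\nu$.

Let $X\subseteq V$ and $s=|X|$. The contributions to $\nu_0(H\cup X)$ are $2(\Lambda+1+s)$ from $e$, $-s(2+4s)$ from $c$, and $2s^2+4hs-2\miss(X)$ from the members of $X$. Adding $a$ changes these by $2$, by $-(2+4s)-(s+1)\Theta$, and by $4s$, respectively, and $a$ itself contributes $s(4s+\Theta+2)$. With $\Omega=2\Lambda+2+2h^2$ we obtain
\begin{align}
\nu_0(H\cup X)&=\Omega-2\pi(X),\label{eq:without}\\
\nu_0(H\cup X\cup\{a\})&=\Omega-2\pi(X)+4s^2+2s-\Theta.\label{eq:with}
\end{align}
Adding a vertex to $X$ raises $4s^2+2s$ by $8s+6$, and raises $2\pi(X)$ by at most $6s-4h+2$. So \eqref{eq:with} is strictly increasing in $X$. By the choice of $\Theta$ its largest value is $\nu_0(P)=\Omega-1$. Outside the hub we have $\nu(X)=0$ and $\nu_0(X\cup\{a\})=4s^2$.

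Take a $k$-cohesive solution with $k\geq h+3$, and let $D$ be its coalition containing $H$.

Suppose first that $a\in D$. Merging any other coalition into $D$ would raise \eqref{eq:with}, so $D=P$ by Lemma~\ref{lem:hub}. If $X$ were an $h$-clique, then $H\cup X$ would be a proper subset of $P$ with at most $k$ members and $\nu_0(H\cup X)=\Omega>\nu_0(P)$. Hence $G$ has no $h$-clique.

Suppose next that $a\notin D$, say $D=H\cup X$. A coalition contained in $V$ has utility $0$, and merging it with the coalition of $a$ would give a larger utility than both. So the only other coalition is $\{a\}\cup(V\setminus X)$. Lemma~\ref{lem:hub} gives $\nu(P)\leq\nu(D)$, hence $\Omega-1\leq\Omega-2\pi(X)$. Thus $X$ is an $h$-clique.

Lemma~\ref{lem:realise} turns the blueprint into the required primitive. For the consequences take $k=h+3$. Deciding whether a graph has an $h$-clique is W[1]-complete \cite{DF95}, and under ETH it has no algorithm with running time $\varphi(h)N^{o(h)}$ \cite{CHKX06}.\qed
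\end{proof}

\begin{corollary}\label{cor:threshold}
The problem $\DGD$ is NP-complete for all rational $\alpha,\beta,\gamma,\lambda$ allowed by the model, even for one fixed $6\times6$ tradeoff matrix.
\end{corollary}
\begin{proof}
By Prop.~\ref{prp:greedy}, the answer is positive if and only if some coalition has utility at least $\theta$. So the problem is in NP. In the primitive of Thm.~\ref{thm:clique}, take $\theta=\gamma(\Omega-1/2)/(2\Delta)$. By \eqref{eq:approx} we have $\nu(P)<\theta$. So Lemmas~\ref{lem:realise} and~\ref{lem:hub} show that a coalition reaching $\theta$ has no tag and contains $H$. By \eqref{eq:approx}--\eqref{eq:with}, such a coalition exists if and only if $G$ has an $h$-clique.\qed
\end{proof}

\section{Related Work}\label{sec:related}
The model, the greedy existence proof and the merging phase of our algorithm are due to Liu and Wei \cite{LW15}. We know of no later improvement of their two complexity theorems. In \cite{LW17} they study a different game on social networks, in which deciding cohesion is coNP-complete.

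If each member of a coalition receives its utility, a decomposition game becomes a hedonic game with the common ranking property. Farrell and Scotchmer \cite{FS88} construct core stable partitions of such games greedily, and Caskurlu and Kizilkaya \cite{CK22} study their complexity when coalitions are listed explicitly. Our $k$-dominance is core stability against coalitions of size at most $k$. Hanaka, K\"ohler and Lampis \cite{HKL24} consider this size bound in additively separable hedonic games. A solution in the sense of \cite{LW15} is a weaker notion than core stability, since a deviating group must be a part of one coalition or the union of two. Hardness of core stability therefore does not transfer to it. Apt and Radzik \cite{AR06} study merge and split rules that compare sums of utilities. Gairing and Savani \cite{GS15} obtain PLS-completeness results for stability against single-player moves.

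Our proofs borrow several ideas. Keeping two copies of a candidate and discarding the worse is familiar from reductions between local search problems \cite{SY91}; here cohesion makes the search for a better candidate global. Wojtczak \cite{Woj18} encodes large numbers by fractions with small prime denominators. Procedure~\ref{prc:chain} adapts nearest-neighbour chains \cite{Mur83} and the locally heaviest edges of Preis \cite{Pre99} to coalitions of size up to $k$. Locally heaviest hyperedges are also used in \cite{RSSW26}. Grouping the positions of a tuple into three parts goes back to Ne\v{s}et\v{r}il and Poljak \cite{NP85}, and Alman and Vassilevska Williams \cite{AV26} already combine it with their algorithm to find weighted cliques.

\section{Conclusion and Future Work}\label{sec:conclusion}
Accepting an arbitrary solution does not make decomposition games easy. Exact solutions capture all of $\FPNP$. For $k$-cohesive solutions, exhaustive search can be beaten by a polynomial factor when $k\geq4$ and there are polynomially many constraints, but ETH excludes an exponent $o(k)$. The speedup is asymptotic only, as the algorithm of \cite{AV26} has very large constants. Several questions remain:
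\begin{itemize}
\item What is the best exponent for a fixed $k$? Any improvement of $\delta$ in Thm.~\ref{thm:triangle} carries over to Lemma~\ref{lem:best}. For $k=3$ we do not improve on $O(n^3)$.
\item Our reductions use scenarios with negative tradeoffs. Are $k$-cohesive solutions fixed-parameter tractable when all requirements are functional?
\item Is $\DG$ still $\FPNP$-complete for a fixed tradeoff matrix? Thm.~\ref{thm:clique} shows that it is NP-hard in that case.
\end{itemize}

\end{document}
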